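# Exact Order of Exponential Forgetting in Misspecified Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction filter built on a primitive transition matrix $Q$ forgets its initial condition exponentially fast, even when the model is wrong. If the assumed likelihood ratios are at most $K$, the bound of Le Gland and Mevel guarantees a rate of order $K^{-(r-1)}$, where $r$ is the index of primitivity. We ask how slow the forgetting can really be, and obtain the following answers. (i) If $Q$ has a zero entry, the worst-case rate has exact order $K^{-\kappa/2}$, where the integer $\kappa$ measures the cost of exchanging the tails of two paths in the transition graph. (ii) One always has $(r-1)/7\le\kappa\le2(r-1)$, so a single zero entry rules out any rate independent of the observation model. (iii) For positive $Q$, the best such rate is given by a maximal circuit mean of Birkhoff coefficients of $2\times2$ submatrices. (iv) The largest logarithmic derivative of the filter with respect to a parameter has exact order $K^{\kappa/2}$.

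**Key words.** HMM, Misspecified model, Prediction filter, Optimal forgetting rate, Index of primitivity, Birkhoff coefficient.

## 1. Introduction

The subject of this paper is the slowest forgetting that a given transition matrix allows, when the filter is run on data from another model. Two hidden Markov models (HMMs) are involved.

- The *true* model, with law $\mathbf P_\bullet$, generates the data. Its hidden chain $\{X_n\}$ lives on some finite set $S_\bullet$ and has a primitive transition matrix. Given this chain, the observations $Y_n\in\mathbb R^d$ are independent, and $Y_n$ has a positive density $b_\bullet^{X_n}$ with respect to a $\sigma$-finite measure $\lambda$.

- The *assumed* model defines the filter. It consists of a stochastic matrix $Q=(q^{i,j})$ on $S=\{1,\dots,N\}$, $N\ge2$, and of positive probability densities $b=(b^i)$ with respect to $\lambda$.

Write $B(y)=\operatorname{diag}(b^i(y))$, $*$ for transposition, and $\|\cdot\|$ for the $L_1$-norm. The prediction filter started from the probability vector $p_0=p$ is

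$$p_{n+1}=\frac{Q^*B(Y_n)p_n}{b^*(Y_n)p_n}=f[Y_n,\dots,Y_0,p].$$

The weight that it gives to an observation $y$ is measured by

$$\delta(y)=\frac{\max_i b^i(y)}{\min_i b^i(y)}.$$

The following hypothesis is always in force.

**Assumption A.** Some power of $Q$ is positive. We denote by $r\ge1$ the least such power, and by $\varepsilon$ the smallest positive entry of $Q$.

Le Gland and Mevel [LM, Theorem 2.2] proved that two filters with different initial conditions merge almost surely at an exponential rate of at least

$$-\frac1r\log(1-\varepsilon^r\Delta_{-1}^{r-1}),\qquad \Delta_{-1}=\min_i\mathbf E_\bullet[\delta^{-1}(Y_n)\mid X_n=i].\tag{1}$$

They take $S_\bullet=S$, which plays no part in that proof. When $\delta\le K$, this guarantees a rate of order $K^{-(r-1)}$. Thus the guarantee deteriorates as the observations become more informative, unless $Q$ is positive. Is this deterioration real, and if so, what is the correct exponent?

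Let $\gamma(K)$ be the best rate which holds for the given $Q$, for all $b$ with $\delta\le K$, and for all true models. Our results on $\gamma(K)$ are as follows.

**Exact order.** Section 3 attaches an integer $\kappa$, the *exchange index*, to the zero pattern of $Q$. Theorem 4.1 shows that if $Q$ has a zero entry, then for large $K$

$$c\,K^{-\kappa/2}\le\gamma(K)\le C\,K^{-\kappa/2},$$

with explicit positive constants depending only on $Q$.

**Comparison with the index of primitivity.** Theorem 3.3 gives $(r-1)/14\le\kappa/2\le r-1$. The exponent in (1) is therefore correct up to a universal factor for *every* primitive matrix. It is exact when $Q$ has a positive diagonal and a symmetric zero pattern. For a long cycle with one loop, it is almost four times too large.

**Exact rate for unrestricted observations.** Theorem 2.5 gives a closed formula for $\gamma(\infty)$. This rate is positive if and only if $Q$ is positive.

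For positive $Q$, the classical rate independent of the observations is $-\log\tau(Q)$, where $\tau$ is the contraction coefficient of Birkhoff [B]. It was brought into filtering by Atar and Zeitouni [AZ]; see [DG] and [LO] for bounds under mixing conditions on general spaces. Example 2.6 shows that the optimal rate can be of the order of the square root of this one. In continuous time, Cohen and Fausti [CF1] prove a pathwise contraction when all jump rates are positive, and remark that this hypothesis seems necessary for an explicit rate. Corollary 4.2 proves necessity in the discrete-time misspecified setting.

When $Q$ has zeros, (1) and its pathwise version [LM, Theorem 2.1] are the closest results that we know. For a fixed stationary sequence of matrices, Gerencsér and Gerencsér [GG] identify the decay rate of the Birkhoff coefficient with a gap between Lyapunov exponents. This does not evaluate the gap or its worst case.

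More is known without misspecification. Mehta [M] obtains rates in terms of a Poincaré constant. Chigansky and Liptser [CL] show that one positive row of $Q$ suffices for a rate independent of the observations. By Corollary 4.2, their theorem does not extend to misspecified models for any matrix with a zero entry.

Our slow examples are misspecified, and their true chain may have more than $N$ states. Optimality is always meant within this class of models.

As in [LM], we also differentiate the filter with respect to a parameter of the assumed model.

**Sensitivity.** Suppose that $Q$ has a zero entry, and that the logarithmic derivatives of $Q$ and $b$ are bounded by one. Theorem 5.1 shows that the best time-uniform bound on $|\partial\log p_n^i|$ has exact order $K^{\kappa/2}$.

## 2. Optimal Forgetting Rate for the Prediction Filter

For a nonnegative $2\times2$ matrix $G$, let $\chi(G)=0$ if $G$ is singular, and otherwise

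$$\chi(G)=\frac{|\sqrt{G^{1,1}G^{2,2}}-\sqrt{G^{1,2}G^{2,1}}|}{\sqrt{G^{1,1}G^{2,2}}+\sqrt{G^{1,2}G^{2,1}}}=\frac{|\det G|}{(\sqrt{G^{1,1}G^{2,2}}+\sqrt{G^{1,2}G^{2,1}})^2}.\tag{2}$$

A *pair* is a set of two distinct indices. For a nonnegative rectangular matrix $A$, let $\chi_A(I,J)$ be the value of $\chi$ on the submatrix with row pair $I$ and column pair $J$, and put

$$\tau(A)=\max_{I,J}\chi_A(I,J)\in[0,1].$$

For a matrix with no zero row or column, $\tau$ is the Birkhoff coefficient [S, Theorem 3.12]. The function $\chi$ is invariant under transposition, and under permutation or positive scaling of rows and columns.

Reduction to two dimensions is a classical route to Birkhoff's theorem [EN]. The next lemma keeps track of which two indices are used, and this turns the inequality into an identity.

**Lemma 2.1.** *Let $A$ and $A'$ be nonnegative, with $N$ columns and $N$ rows respectively. For all pairs $I,I'$,*

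$$\sup_D\chi_{ADA'}(I,I')=\max_J\chi_A(I,J)\,\chi_{A'}(J,I'),$$

*where $D$ ranges over diagonal matrices with positive diagonal.*

**Proof.** We may assume that $A$ has two rows and $A'$ has two columns.

Suppose first that $N=2$. If a factor is singular, both sides vanish. Otherwise, permuting and scaling the rows of $A$ and the columns of $A'$, we may take

$$A=\begin{pmatrix}1&u\\v&1\end{pmatrix},\qquad A'=\begin{pmatrix}1&u'\\v'&1\end{pmatrix},\qquad D=\operatorname{diag}(1,d),$$

with $a=\sqrt{uv}<1$ and $a'=\sqrt{u'v'}<1$. For $G=ADA'$,

$$\frac{G^{1,2}G^{2,1}}{G^{1,1}G^{2,2}}=\frac{a^2+a'^2+z}{1+a^2a'^2+z},\qquad z=\frac{u'v}{d}+duv'.$$

This ratio is less than one and increases with $z$, and $\inf_d z=2aa'$. Its infimum is thus $(a+a')^2/(1+aa')^2$, whence

$$\sup_d\chi(G)=\frac{(1-a)(1-a')}{(1+a)(1+a')}=\chi(A)\chi(A').$$

For general $N$, let the entries of $D$ outside a maximizing pair $J$ tend to zero. Since $\chi$ is continuous at nonsingular matrices, this proves the inequality $\ge$.

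For the reverse inequality, absorb $D$ into $A$. We may assume that $\det(AA')>0$. Delete every index $j$ for which column $j$ of $A$ or row $j$ of $A'$ vanishes. Then $EA$ and $A'E$ are positive, where $E=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}$ and $0<\eta<1$. Multiplication by $E$ preserves singularity, so all the values of $\chi$ involved converge to the original ones as $\eta\to0$. It is therefore enough to treat positive $A$ and $A'$.

Put $G(d)=A\operatorname{diag}(d)A'$. The vectors $d\ge0$ for which $G(d)$ has the same first row as $AA'$ form a compact polytope, defined by two equations. The linear fractional function $G^{2,2}(d)/G^{2,1}(d)$ attains its maximum at a vertex, and a vertex has at most two nonzero coordinates. At this vertex $\chi(G(d))\ge\chi(AA')>0$. Hence exactly two coordinates are nonzero, and the case $N=2$ applies. ■

We record two known consequences; see [S] and [CF2].

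**Corollary 2.2.** *One has $\tau(AA')\le\tau(A)\tau(A')$. If two probability vectors $p,p'$ are proportional to two rows, or to two columns, of $A$, then $\|p-p'\|\le2\tau(A)$.*

**Proof.** The first claim follows from the lemma. For the second, consider the case of rows. Multiply $A$ by the matrix whose two columns are the indicators of $\{j:p^j>p'^j\}$ and of its complement. After normalization the two rows become $(h,1-h)$ and $(h',1-h')$, with $h-h'=\frac12\|p-p'\|$. By (2) and the Cauchy–Schwarz inequality, this $2\times2$ matrix has $\chi\ge h-h'$. ■

**Definition 2.3.** For $1<K\le\infty$, let $\mathscr D_K$ be the set of real diagonal matrices with diagonal entries between $1$ and $K$. Put $\tau_0(K)=1$, and

$$\tau_n(K)=\sup_{D_1,\dots,D_{n-1}\in\mathscr D_K}\tau(QD_1Q\cdots D_{n-1}Q),\qquad \gamma(K)=-\lim_{n\to\infty}\frac1n\log\tau_n(K).$$

The sequence $\tau_n(K)$ is nonincreasing and submultiplicative. Hence $\gamma(K)$ exists in $[0,\infty]$, and $\tau_n(K)\ge e^{-n\gamma(K)}$. The next theorem shows that $\gamma(K)$ is the optimal rate described in the Introduction. Here $e_i$ denotes the point mass at $i$.

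**Theorem 2.4.** *Let $1<K\le\infty$.*

(i) *If $\delta\le K$, then for all $p,p'$ and all $y_0,\dots,y_{n-1}$,*

$$\|f[y_{n-1},\dots,y_0,p]-f[y_{n-1},\dots,y_0,p']\|\le2\tau_n(K).$$

(ii) *For every real $\gamma'>\gamma(K)$, there are densities $b$ with $\delta\le K$, and a true model with primitive transition matrix and positive densities, such that $\mathbf P_\bullet$-a.s.*

$$\liminf_{n\to\infty}\frac1n\log\max_{i,i'}\|f[Y_{n-1},\dots,Y_0,e_i]-f[Y_{n-1},\dots,Y_0,e_{i'}]\|\ge-\gamma'.$$

Part (i) is Corollary 2.2 applied to the matrix $[p,p']^*B(y_0)Q\cdots B(y_{n-1})Q$, since each $B(y_t)$ is a multiple of an element of $\mathscr D_K$. Part (ii) is proved in Appendix A.

**Theorem 2.5.** *For every $n\ge1$,*

$$\tau_n(\infty)=\max_{I_0,\dots,I_n}\prod_{t=1}^n\chi_Q(I_{t-1},I_t),$$

*where the $I_t$ are pairs of states. Consequently*

$$e^{-\gamma(\infty)}=\max_{1\le m\le\binom N2}\ \max_{I_0,\dots,I_m=I_0}\Big[\prod_{t=1}^m\chi_Q(I_{t-1},I_t)\Big]^{1/m}.\tag{3}$$

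**Proof.** The first formula follows from Lemma 2.1 by induction on $n$. Repeating an optimal circuit gives the inequality $\ge$ in (3). Conversely, every sequence of pairs decomposes into elementary circuits and fewer than $\binom N2$ further steps, and each of these steps contributes a factor at most one. ■

The maximal circuit mean (3) can be computed in polynomial time by Karp's algorithm [K1].

**Example 2.6.** Let $0<a<1$, and obtain $Q$ by normalizing the rows of the first matrix below. With the pairs ordered as $\{1,2\},\{1,3\},\{2,3\}$, the second matrix is $\chi_Q$:

$$\begin{pmatrix}1&a^2&1\\1&1&a^2\\1&1&1\end{pmatrix},\qquad\begin{pmatrix}u&u&v\\u&0&u\\0&u&u\end{pmatrix},\qquad u=\frac{1-a}{1+a},\quad v=\frac{1-a^2}{1+a^2}.$$

As $a\to0$, the Birkhoff rate is $-\log v\sim2a^2$, whereas $\gamma(\infty)=-\frac13\log(u^2v)\sim\frac43a$.

## 3. Exchange Index of a Primitive Matrix

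A *path* of length $n$ is a sequence $x=(x_0,\dots,x_n)$ in $S$ with $q^{x_{t-1},x_t}>0$ for $1\le t\le n$.

**Definition 3.1.** Let $x,x'$ be paths of length $n$. A *bridge* from $x$ to $x'$ is a couple $(s,t)$, with $0\le s<t\le n$, such that some path of length $t-s$ leads from $x_s$ to $x'_t$.

An *exchange* consists of a bridge $(s,t)$ from $x$ to $x'$ and a bridge $(s',t')$ from $x'$ to $x$ which overlap in time, that is, $s'<t$ and $s<t'$. Its *cost* is the total number of intermediate states,

$$(t-s-1)+(t'-s'-1).$$

The *exchange index* $\kappa$ is the least integer such that, for some $L\ge1$, any two paths of length $L$ admit an exchange of cost at most $\kappa$. We fix such an $L$.

Bridges can be enlarged: if $(s,t)$ is a bridge, so is $(s_1,t_1)$ whenever $0\le s_1\le s$ and $t\le t_1\le n$. Moreover $(0,r)$ is a bridge in both directions for any two paths of length $r$, so $\kappa\le2(r-1)$.

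**Remark 3.2.** The index is found by a finite computation. An exchange of cost at most $k$ spans at most $k+1$ steps. Form a directed graph whose vertices are the couples of paths of length $k$. Each couple of paths of length $k+1$ with no exchange of cost at most $k$ defines an arc from its initial part to its final part. Then $\kappa\le k$ if and only if this graph has no circuit.

**Theorem 3.3.** *For every primitive matrix,*

$$\tfrac17(r-1)\le\kappa\le2(r-1).$$

*In particular, $\kappa=0$ if and only if $Q$ is positive.*

The lower bound is proved in Appendix B. We do not claim that the constant $7$ is optimal. The upper bound is attained, as the first example shows.

**Example 3.4 (Lazy Walks).** Suppose that $Q$ has a positive diagonal and a symmetric zero pattern, as for a lazy birth and death chain. Then $r$ is the diameter of the transition graph. For the constant paths at two states at distance $r$, every bridge has $t-s\ge r$. Hence $\kappa=2(r-1)$.

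**Example 3.5 (A Cycle with One Loop).** Identify $S$ with $\mathbb Z/N\mathbb Z$, and allow the transitions $i\to i+1$ and $0\to0$. Then $r=2N-2$ and $\kappa=N-1$.

To see that $\kappa\le N-1$, take two long paths. If they ever coincide, they admit an exchange of cost zero. Otherwise $x$ cannot stay at $0$ for $N$ consecutive times, so it makes a full turn, with $x_a=x_{a+N}=0$. Then $x'_m=0$ for some $a<m<a+N$. The bridges $(a,m)$ and $(m-1,a+N)$ form an exchange of cost $N-1$.

Conversely, take $x_t=t$ and $x'_t=t-1$ modulo $N$. A bridge $(s',t')$ from $x'$ to $x$ uses the loop at least $N-1$ times. A cost below $N-1$ would therefore force $t'=s'+N-1$ with $s'\equiv1$, and $t=s+1$ with $s\equiv0$. Two such bridges do not overlap.

## 4. Exact Order of Forgetting for the Prediction Filter

For $1<K<\infty$, put

$$\theta=\frac{\varepsilon}{L^2}\Big(\frac{\varepsilon}{NK}\Big)^{\kappa/2},\qquad\sigma=\frac2\varepsilon\Big(\frac{18}{\varepsilon^2K}\Big)^{\kappa/2}.$$

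Both are constant multiples of $K^{-\kappa/2}$.

**Theorem 4.1.**

(i) *For every $K$, one has $\tau_L(K)\le(1-\theta)/(1+\theta)$.*

(ii) *If $\kappa\ge1$ and $K$ is so large that $\sigma\le\frac18$, then $\tau_n(K)\ge(1-4\sigma)^n$ for every $n$.*

*Under the hypotheses of* (ii), *it follows that*

$$\frac{2\theta}{L}\le\gamma(K)\le8\sigma.$$

**Proof of (i).** Let $W=QD_1\cdots D_{L-1}Q$, with $D_t=\operatorname{diag}(D_t^i)\in\mathscr D_K$. Then $W^{i,j}$ is the sum, over paths $x$ of length $L$ from $i$ to $j$, of

$$\omega(x)=\prod_{t=1}^Lq^{x_{t-1},x_t}\prod_{t=1}^{L-1}D_t^{x_t}.$$

Given paths $x$ from $i$ to $j$ and $x'$ from $i'$ to $j'$, choose an exchange of cost $k\le\kappa$. Let $z$ follow $x$ until time $s$, cross the first bridge, and follow $x'$ from time $t$. Let $z'$ follow $x'$ until time $s'$, cross the second bridge, and follow $x$ from time $t'$.

This operation removes the states of $x$ at times strictly between $s$ and $t'$, and those of $x'$ at times strictly between $s'$ and $t$. In all, $k$ states and $k+2$ transitions are replaced. Hence

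$$\omega(z)\omega(z')\ge\varepsilon^{\kappa+2}K^{-\kappa}\omega(x)\omega(x').$$

The couple $(x,x')$ can be recovered from $(z,z')$, the four times, and the removed states. So each $(z,z')$ arises at most $L^4N^\kappa$ times. Summation gives

$$W^{i,j'}W^{i',j}\ge\theta^2\,W^{i,j}W^{i',j'}$$

for all $i,i',j,j'$, and (i) follows from (2). ■

**Corollary 4.2.** *One has $\gamma(\infty)>0$ if and only if $Q$ is positive.*

**Proof.** If $Q$ is positive, then $\tau(Q)<1$. Otherwise $\kappa\ge1$ by Theorem 3.3, and $\gamma(\infty)\le\gamma(K)\to0$ as $K\to\infty$. ■

The guaranteed rate does not require $\delta$ to be bounded. A quantile suffices, so Gaussian observations are covered.

**Corollary 4.3.** *If $\mathbf P_\bullet[\delta(Y_n)\le K\mid X_n=i]\ge\pi$ for every $i\in S_\bullet$, then for all $p,p'$, $\mathbf P_\bullet$-a.s.,*

$$\limsup_{n\to\infty}\frac1n\log\|f[Y_{n-1},\dots,Y_0,p]-f[Y_{n-1},\dots,Y_0,p']\|\le-\frac{2\theta}{L}\pi^{L-1}.$$

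**Proof.** Apply Corollary 2.2 to the blocks $QB(Y_{kL+1})\cdots B(Y_{kL+L-1})Q$. By the ergodic theorem, the blocks whose $L-1$ observations all satisfy $\delta\le K$ have frequency at least $\pi^{L-1}$. Each of them has $\tau\le e^{-2\theta}$. ■

**Remark 4.4.** Suppose that a rate $c\Delta_{-1}^\beta$, with $c>0$ and $\beta\ge0$ depending only on $Q$, holds for all models. Theorems 2.4 and 4.1 then force $\beta\ge\kappa/2$. In Example 3.4, the exponent $r-1$ in (1) therefore cannot be lowered. In Example 3.5, the optimal rate has order $K^{-(N-1)/2}$, while (1) guarantees only $K^{-(2N-3)}$.

Part (ii) of Theorem 4.1 is derived in Appendix C from the two propositions below. The plan is to take two paths which are hard to exchange, and to choose observations that keep both of them plausible.

The definition of $\kappa$ controls only the *sum* of the costs of two opposite bridges. A single bridge may be cheap, and the cheap direction may vary with time. The first proposition lets the weights of the two paths grow in such a way that every bridge pays half of $\kappa$.

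**Proposition 4.5.** *Let $x,x'$ be paths of length $n$ with no exchange of cost less than $\kappa$. There are real sequences $(U_t)$ and $(U'_t)$, $0\le t\le n$, with increments in $[0,1]$, such that*

$$U'_{t-1}\ge U_s+\tfrac12\kappa\quad\text{for every bridge }(s,t)\text{ from }x\text{ to }x',$$

$$U_{t-1}\ge U'_s+\tfrac12\kappa\quad\text{for every bridge }(s,t)\text{ from }x'\text{ to }x.$$

**Proof.** Let $(s,t)$ and $(s',t')$ be any two bridges in opposite directions. Enlarging $t$ to $\max(t,s'+1)$ and $t'$ to $\max(t',s+1)$ produces an exchange. Computing its cost gives

$$(t-1-s')^++(t'-1-s)^+\ge\kappa.\tag{4}$$

Build a network on two copies of $\{0,\dots,n\}$, one for each path. Within a copy, the arc from $t$ to $t+1$ has length $0$, and the reverse arc has length $1$. For each bridge $(s,t)$, add an arc of length $-\kappa/2$ from $s$ in the copy of departure to $t-1$ in the copy of arrival.

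Suppose that no circuit has negative length. Assign to each node the negative of the minimal length of a walk ending there. These numbers satisfy all the required inequalities, one for each arc. It remains to exclude negative circuits.

Consider a circuit which uses the bridges $(s_1,t_1),(s'_1,t'_1),\dots,(s_m,t_m),(s'_m,t'_m)$ in this order, in alternating directions. With $s_{m+1}=s_1$, its length is at least

$$\sum_{k=1}^m(t_k-1-s'_k)^++\sum_{k=1}^m(t'_k-1-s_{k+1})^+-m\kappa.\tag{5}$$

Sort each of the four lists of times separately in increasing order, and denote the results by $s_{(k)},t_{(k)},s'_{(k)},t'_{(k)}$. For $a\le a'$ and $c\le c'$, convexity gives

$$(a-c)^++(a'-c')^+\le(a-c')^++(a'-c)^+.$$

Hence matching the sorted lists can only decrease each sum in (5), and (5) is at least

$$\sum_{k=1}^m\big[(t_{(k)}-1-s'_{(k)})^++(t'_{(k)}-1-s_{(k)})^+-\kappa\big].\tag{6}$$

Among the $k$ bridges $(s_l,t_l)$ with the earliest ends, one starts at or after $s_{(k)}$. Enlarging it shows that $(s_{(k)},t_{(k)})$ is a bridge. The same holds for $(s'_{(k)},t'_{(k)})$. By (4), every term of (6) is nonnegative. ■

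The second proposition concerns the conditional law of the assumed chain, read backwards in time, a standard tool in filter stability [CL]. Given a probability vector $p$ and diagonal matrices $D_1,D_2,\dots$, give a path $\xi$ of length $t$ the weight

$$p^{\xi_0}q^{\xi_0,\xi_1}D_1^{\xi_1}\cdots D_{t-1}^{\xi_{t-1}}q^{\xi_{t-1},\xi_t}.$$

Let $\mathsf P_{t,j}$ be the law obtained by normalizing the weights of the paths with $\xi_t=j$. Under $\mathsf P_{t,j}$, and given $(\xi_s,\dots,\xi_t)$, the path $(\xi_0,\dots,\xi_s)$ has law $\mathsf P_{s,\xi_s}$. When two paths $x,x'$ are fixed, we call $s$ a *contact time* if $\xi_s\in\{x_s,x'_s\}$. Put $H=18/\varepsilon$.

**Proposition 4.6.** *Assume that $\kappa\ge1$ and $\sigma\le\frac18$, and let $n\ge1$. There are paths $x,x'$ of length $n$ with $x_t\ne x'_t$ for all $t$, a probability vector $p$ with support $\{x_0,x'_0\}$, and matrices $D_t\in\mathscr D_K$, such that for $1\le t\le n$, under $\mathsf P_{t,x_t}$:*

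(a) *the last contact time before $t$ equals $t-1-\ell$ with probability at most $2\varepsilon^{-1}H^{-\ell}$;*

(b) *this last contact is with $x'$ with probability at most $\sigma$.*

*The same holds with $x$ and $x'$ interchanged.*

**Proof.** By the minimality of $\kappa$, there are paths $x,x'$ of length $n$ with no exchange of cost less than $\kappa$. They never coincide, since a coincidence gives an exchange of cost zero. Take $U,U'$ from Proposition 4.5, and put

$$K_0=\varepsilon^2K/18,\qquad\eta=K_0^{-\kappa/2}=\varepsilon\sigma/2<1,$$

$$Z_t=H^tK_0^{U_t},\qquad Z'_t=H^tK_0^{U'_t}.$$

In particular $K_0>1$. Adding a common constant to $U$ and $U'$, we may assume that $Z_0+Z'_0=1$. Let $p=Z_0e_{x_0}+Z'_0e_{x'_0}$.

Define $D_t$ recursively. Its diagonal entries outside $\{x_t,x'_t\}$ equal $1$. If $m_t$ is the total weight of the paths of length $t$ ending at $x_t$, set $D_t^{x_t}=Z_t/m_t$. Define $D_t^{x'_t}$ in the same way from $Z'_t$.

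Splitting paths at their last contact before $t$ gives

$$m_t=\sum_{s<t}(Z_s\,a_{s,t}+Z'_s\,a'_{s,t}).\tag{7}$$

Here $a_{s,t}$, respectively $a'_{s,t}$, is the probability that the chain $Q$, started at time $s$ from $x_s$, respectively $x'_s$, is at $x_t$ at time $t$ with no contact in between. These numbers are at most $1$, and $a_{t-1,t}\ge\varepsilon$.

If $a'_{s,t}>0$, then $(s,t)$ is a bridge from $x'$ to $x$. With $\ell=t-1-s$, Proposition 4.5 therefore yields

$$Z_s\,a_{s,t}\le H^{-\ell}Z_{t-1},\qquad Z'_s\,a'_{s,t}\le\eta H^{-\ell}Z_{t-1}.\tag{8}$$

Thus $\varepsilon Z_{t-1}\le m_t\le4Z_{t-1}$. Since $H\le Z_t/Z_{t-1}\le HK_0$,

$$1\le H/4\le D_t^{x_t}\le HK_0/\varepsilon=K.$$

The terms of (7), divided by $m_t$, form the law of the last contact. So (a) follows from (8), and the probability in (b) is at most $\varepsilon^{-1}\eta\sum_\ell H^{-\ell}\le\sigma$. The argument for $x'$ is symmetric. ■

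## 5. Exact Order of the Linear Tangent Prediction Filter

Let the assumed model depend differentiably on a real parameter, with an initial condition that does not depend on it. Denote by $\partial$ the derivative at a point where the transition matrix equals $Q$. The linear tangent filter of [LM] is $w_n=\partial p_n$. We normalize the parametrization as follows.

**Assumption B.** For all $i,j,y$, one has $|\partial q^{i,j}|\le q^{i,j}$ and $|\partial b^i(y)|\le b^i(y)$.

Let $\Lambda(K)$ be the supremum of $|w_n^i|/p_n^i$ over all such families with $\delta\le K$ at the given point, all initial conditions, all observation sequences, and all $n,i$ with $p_n^i>0$. It bounds both $\|w_n\|$ and the term $b^*(Y_n)w_n/b^*(Y_n)p_n$ of the score function, uniformly in time.

**Theorem 5.1.** *For every $1<K<\infty$, one has $\Lambda(K)\le4L/\theta$. If $\kappa\ge1$ and $\sigma\le\frac18$, then $\Lambda(K)\ge1/(64\sigma)$.*

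**Proof.** Consider the laws $\mathsf P_{n,j}$ built from $D_t=B(y_t)$ and from the initial vector proportional to $B(y_0)p$. Differentiating the sum over paths gives

$$\frac{w_n^j}{p_n^j}-\frac{w_n^{j'}}{p_n^{j'}}=\sum_{t=0}^{n-1}(\mathsf E_{n,j}-\mathsf E_{n,j'})\big[\partial\log b^{\xi_t}(y_t)+\partial\log q^{\xi_t,\xi_{t+1}}\big].\tag{9}$$

The bracket is bounded by $2$ in absolute value, and its conditional expectation given $\xi_{t+1}$ does not depend on the terminal state.

The two laws of $\xi_{t+1}$ are proportional to two columns of a matrix $VW$. Here $V$ is nonnegative and diagonal, and $W$ is a product with $n-t-1$ factors $Q$. By Corollary 2.2, their distance is at most $2\tau_{n-t-1}(K)$. By Theorem 4.1(i), the absolute value of (9) is thus at most

$$4\sum_{k\ge0}\tau_k(K)\le\frac{4L}{1-\tau_L(K)}\le\frac{4L}{\theta}.$$

The ratios $w_n^j/p_n^j$ have mean zero under $p_n$, so the upper bound follows.

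For the lower bound, apply Proposition 4.6 with $n=\lfloor1/(4\sigma)\rfloor\ge2$. On the alphabet $\{0,\dots,n\}$, with counting measure, define the family

$$b^i(0)=a,\qquad b^i(t)=aD_t^i\exp(\vartheta\mathbf 1_{[i=x_t]})\quad(1\le t<n),\qquad b^i(n)=1-\sum_{t<n}b^i(t),$$

and keep $Q$ fixed. For small $a>0$, both $\delta\le K$ and Assumption B hold at $\vartheta=0$. With $y_t=t$, $j=x_n$ and $j'=x'_n$, the right-hand side of (9) becomes

$$\sum_{t=1}^{n-1}\big(\mathsf P_{n,x_n}[\xi_t=x_t]-\mathsf P_{n,x'_n}[\xi_t=x_t]\big).$$

Under either law, (b) shows that the successive contacts ever change from one path to the other with probability at most $n\sigma\le\frac14$. By (a), a given time fails to be a contact time with probability at most

$$\sum_{\ell\ge1}\ell\cdot2\varepsilon^{-1}H^{-\ell}=\frac19\Big(\frac{H}{H-1}\Big)^2<\frac18.$$

Each term of the preceding sum over $t$ is therefore at least $\frac58-\frac14=\frac38$. Since $n-1\ge1/(12\sigma)$, that sum is at least $1/(32\sigma)$. One of the two ratios in (9) has absolute value at least half of this. ■

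## Appendix A. Proof of Theorem 2.4(ii)

Slowly contracting products may contract quickly once they are concatenated. The following lemma shows that one random observation between them limits the loss.

**Lemma A.1.** *Let $A,A'$ be $N\times N$ matrices with entries in $[a,1]$, where $a>0$. Let $y$ have independent coordinates in $[0,1]$, with densities at most $M$. Then*

$$\mathbf E\log\tau(A\operatorname{diag}(y)A')\ge\log\tau(A)+\log\tau(A')-C,$$

*where $C\ge0$ depends only on $N$, $a$ and $M$.*

**Proof.** We may assume that $\tau(A)\tau(A')>0$. Choose rows $i,i'$ at which $\tau(A)$ is attained, and columns $k,k'$ at which $\tau(A')$ is attained. Put

$$u_j=A^{i,j}/A^{i',j},\qquad v_j=A'^{j,k}/A'^{j,k'}.$$

The minor of $A$ on rows $i,i'$ and columns $j,j'$ has absolute value between $a^2|u_j-u_{j'}|$ and $|u_j-u_{j'}|$. By (2), the oscillation $\operatorname{osc}u=\max u-\min u$ is at least $4a^2\tau(A)$. The same statements hold for $v$ and $A'$.

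There is a pair $\{j,j'\}$ on which both $u$ and $v$ differ by at least a quarter of their oscillation. Indeed, let $l,l'$ realize $\operatorname{osc}v$. If $|u_l-u_{l'}|\ge\frac14\operatorname{osc}u$, take this pair. Otherwise choose $j$ with $|u_j-u_l|\ge\frac12\operatorname{osc}u$, and then $j'\in\{l,l'\}$ with $|v_j-v_{j'}|\ge\frac12\operatorname{osc}v$.

Let $F(y)$ be the minor of $A\operatorname{diag}(y)A'$ on rows $i,i'$ and columns $k,k'$. By the Cauchy–Binet formula, $F$ is affine in each coordinate. Its coefficient of $y^jy^{j'}$ has absolute value at least $a^8\tau(A)\tau(A')$.

For one coordinate $z$ of $y$ and real numbers $\alpha,\beta$,

$$\mathbf E\log|\alpha z+\beta|\ge\log\max(|\alpha|,|\beta|)-\log2-2M.$$

This holds pointwise if $|\beta|\ge2|\alpha|$. Otherwise it follows from $\mathbf E\log|z+\beta/\alpha|\ge M\int_{-1}^1\log|s|\,ds$. Integrating the coordinates one at a time, we get

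$$\mathbf E\log|F(y)|\ge\log[a^8\tau(A)\tau(A')]-N(\log2+2M).$$

Finally, $\tau(A\operatorname{diag}(y)A')\ge|F(y)|/(4N^2)$ by (2). ■

Suppose first that $K<\infty$, and put $R=\varepsilon^{-r}K^{r-1}$. A product $QD_1\cdots D_{r-1}Q$ with $D_t\in\mathscr D_K$ has entries in $[\varepsilon^r,K^{r-1}]$. Hence, in any such product with at least $r$ factors $Q$, two entries of the same row or column have ratio at most $R$. After scaling, Lemma A.1 applies to these products with $a=R^{-2}$. Let $C$ be its constant for $M=K/(K-1)$.

Let $\lambda$ be Lebesgue measure on the cube $[1/K,1]^N$, and let $b^i(y)$ be proportional to the coordinate $y^i$ on this cube. The normalizing constant does not depend on $i$, so $\delta\le K$.

Fix $T\ge\max(r,2)$ with $\tau_{T+1}(K)>0$. The true chain consists of two circuits, of lengths $T$ and $T+1$, which meet only at a state $0$. It starts at $0$, and from $0$ it enters each circuit with probability $\frac12$. This chain is primitive. At state $0$ the observation is uniform on the cube.

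Let $0=n_0<n_1<\cdots$ be the visits to $0$, and put

$$A_k=QB(Y_{n_{k-1}+1})\cdots B(Y_{n_k-1})Q.$$

The blocks $A_k$ are i.i.d., and are independent of the i.i.d. observations $Y_{n_k}$. We choose the remaining true densities so that

$$\mathbf E_\bullet\log\tau(A_1)\ge\log\tau_{T+1}(K)-1.\tag{10}$$

For each circuit, take observations which maximize $\tau$ of the block. By continuity they have neighborhoods in the cube on whose product $\log\tau\ge\log\tau_{T+1}(K)-\frac12$. Let each state emit uniformly on its neighborhood with probability $1-\zeta$, and uniformly on the whole cube with probability $\zeta$. These densities are positive.

By (2), $\tau$ of the block is bounded below by the absolute value of a nonzero polynomial in the observations. Its logarithm is thus Lebesgue integrable, and (10) holds for small $\zeta>0$.

Put $W_n=QB(Y_1)\cdots B(Y_{n-1})Q$, so that $W_{n_m}=A_1B(Y_{n_1})A_2\cdots A_m$. By (10), Lemma A.1 and induction,

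$$\mathbf E_\bullet\log\tau(W_{n_m})\ge m\,[\log\tau_{T+1}(K)-1-C].$$

The logarithm of $\tau$ is nonpositive and subadditive over these i.i.d. blocks. By Kingman's theorem [K2], $m^{-1}\log\tau(W_{n_m})$ converges almost surely to the limit of its expectations. Since $n_m\ge mT$ and $\tau(W_n)$ is nonincreasing, almost surely

$$\liminf_{n\to\infty}\frac1n\log\tau(W_n)\ge\frac{\log\tau_{T+1}(K)-1-C}{T}.\tag{11}$$

As $\tau_{T+1}(K)\ge e^{-(T+1)\gamma(K)}$, the right-hand side exceeds $-\gamma'$ for large $T$.

The filters started from point masses are the normalized rows of $W_n$, whose entries are at least $1/(NR)$ for $n\ge r$. Any $2\times2$ minor formed from two probability vectors is bounded by their $L_1$-distance. By (2), the largest distance between these filters is at least $4(NR)^{-2}\tau(W_n)$. This proves the claim for finite $K$.

It remains to treat $K=\infty$. If $Q$ has a zero entry, Theorems 3.3 and 4.1, whose proofs do not use this appendix, give a finite $K$ with $\gamma(K)<\gamma'$. If $Q$ is positive, then $R=1/\varepsilon$, so $C$ can be taken independent of $K\ge2$. Moreover $\tau_{T+1}(K)$ increases to $\tau_{T+1}(\infty)$. Choosing first $T$ and then $K$ large in (11) completes the proof. ■

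## Appendix B. Proof of Theorem 3.3

We must show that $r\le7\kappa+1$. Put $k=2\kappa+1$, and let $S_0$ be the set of states which lie on a closed path of length $k$. Any two paths indexed by $\mathbb Z$ admit an exchange of cost at most $\kappa$. Each of its bridges has length at most $\kappa+1\le k$.

*Step 1. A closed path of length $mk$ spends at most $(m-1)\kappa$ of its $mk$ times outside $S_0$.*

This is clear for $m=1$. For $m\ge2$, extend the path periodically to a path $x$, and choose an exchange of cost at most $\kappa$ between $x$ and its shift $x'_t=x_{t+k}$.

The segment $x_{t'},\dots,x_{s'+k}$, followed by the bridge from $x'_{s'}$ to $x_{t'}$, is a closed path of length $k$. It therefore lies in $S_0$. The segment $x_{t+k},\dots,x_{s+mk}$, followed by the bridge from $x_s$ to $x'_t$, is a closed path of length $(m-1)k$.

The two segments cover all the times $s+1,\dots,s+mk$ except

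$$(t'-s-1)+(t-s'-1)\le\kappa$$

of them, and the claim follows by induction. By primitivity there are closed paths of length $mk$ for large $m$, so $S_0$ is nonempty.

*Step 2. Any $i,j\in S_0$ are joined by a path of every length $n\ge3\kappa+1$.*

Take $k$-periodic paths $x,x'$ with $x_0=i$ and $x'_n=j$. There is a bridge $(s,t)$ from $x$ to $x'$ with $t-s\le\kappa+1$. By periodicity we may assume that $0\le s<k$. Then $t\le3\kappa+1\le n$, so $(0,n)$ is a bridge too.

*Step 3. Every state can be reached from $S_0$, and can reach $S_0$, in at most $2\kappa$ steps.*

Let $i\notin S_0$. Concatenate a shortest path from $S_0$ to $i$ with a shortest path from $i$ to $S_0$. Let $\ell$ be the number of interior times of the result. At all of these times it is outside $S_0$, and each of the two shortest paths has length at most $\ell$.

By Step 2, we can close this path with a path of length between $3\kappa+1$ and $3\kappa+k$, so that the total length is a multiple $mk$ of $k$. Step 1 gives $\ell\le(m-1)\kappa$, and so

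$$mk\le(m-1)\kappa+1+3\kappa+k.$$

Equivalently, $(m-1)(\kappa+1)\le3\kappa+1$. Hence $m\le3$ and $\ell\le2\kappa$.

By Steps 2 and 3, any two states are joined by a path of length exactly $2\kappa+(3\kappa+1)+2\kappa=7\kappa+1$. ■

## Appendix C. Proof of Theorem 4.1(ii)

Take the objects given by Proposition 4.6, and put

$$h_t=\mathsf P_{t,x_t}[\xi_0=x_0],\qquad h'_t=\mathsf P_{t,x'_t}[\xi_0=x_0],\qquad g_t=h_t-h'_t,$$

so that $g_0=1$. We prove by induction on $t\ge1$ that

$$|h_t-h_{t-1}|\le2\sigma g_{t-1},\qquad|h'_t-h'_{t-1}|\le2\sigma g_{t-1}.\tag{12}$$

These inequalities imply $g_t\ge(1-4\sigma)g_{t-1}\ge\frac12g_{t-1}>0$.

Assume (12) at all times before $t$. For $s=t-1-\ell$ with $\ell\ge1$, both $|h_s-h_{t-1}|$ and $|h'_s-h'_{t-1}|$ are at most

$$2\sigma\sum_{k=s}^{t-2}g_k\le2^{\ell+2}\sigma g_{t-1}.$$

Under $\mathsf P_{t,x_t}$, let $\pi_s$, respectively $\pi'_s$, be the probability that the last contact before $t$ occurs at time $s$ with $x$, respectively $x'$. Time $0$ is always a contact time, so these probabilities sum to one, and $h_t=\sum_{s<t}(\pi_sh_s+\pi'_sh'_s)$. Therefore

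$$h_t-h_{t-1}=\sum_{s<t}\big[\pi_s(h_s-h_{t-1})+\pi'_s(h'_s-h'_{t-1})\big]-g_{t-1}\sum_{s<t}\pi'_s.$$

The bracket vanishes for $s=t-1$. Parts (a) and (b) of Proposition 4.6 give

$$|h_t-h_{t-1}|\le\sigma g_{t-1}\Big[\frac8\varepsilon\sum_{\ell\ge1}\Big(\frac2H\Big)^\ell+1\Big]=\sigma g_{t-1}\Big[\frac{16}{18-2\varepsilon}+1\Big]\le2\sigma g_{t-1}.$$

The estimate for $h'$ is symmetric. This proves (12), and hence $g_n\ge(1-4\sigma)^n$.

Let $W=QD_1\cdots D_{n-1}Q$. The law of $\xi_0$ under $\mathsf P_{n,j}$ is proportional to column $j$ of $\operatorname{diag}(p)W$. For $j=x_n$ and $j=x'_n$, these laws are at distance $2g_n$. Corollary 2.2 now yields

$$\tau_n(K)\ge\tau(W)\ge g_n\ge(1-4\sigma)^n.\qquad■$$
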